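# PROJECTION ALGORITHMS FOR RELAXED QUASIMONOTONE MULTIVALUED VARIATIONAL INEQUALITIES IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a multivalued mapping is Hausdorff-Lipschitz and pseudomonotone on an open set, each of its values lies on a ray. These standard hypotheses therefore exclude genuinely multivalued problems. We replace pseudomonotonicity by relaxed quasimonotonicity, which imposes the sign condition on only one element of the second image. Let $C$ be a nonempty bounded closed convex subset of a Hilbert space. Let $F$ be Lipschitz and relaxed quasimonotone on a uniform neighborhood of $C$, with nonempty bounded closed convex values. Our first algorithm finds an $\varepsilon$-solution of the variational inequality with $O(\varepsilon^{-4}\log(1/\varepsilon))$ projections onto $C$ and $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ projections onto values of $F$, independently of the dimension. We then prove that an exact solution exists and give a second algorithm that converges strongly to one. No Minty solution, compactness of the values or weak continuity is assumed. Both results apply to equilibrium problems through the diagonal subdifferential.

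*2020 Mathematics Subject Classification.* 47J20, 47H04, 65K15, 90C33, 90C60.

*Key words and phrases.* Multivalued variational inequality, equilibrium problem, relaxed quasimonotone, Hausdorff distance, oracle complexity, strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_A$ is the metric projection onto a nonempty closed convex set $A$. For a multivalued mapping $F$ we study the problem

$$(MVI)\qquad \text{Find } p\in C \text{ and } u\in F(p) \text{ such that } \langle u,x-p\rangle\ge 0\quad \forall x\in C.$$

A pair $y\in C$, $u\in F(y)$ is an *$\varepsilon$-solution* if

$$g(y,u):=\sup_{x\in C}\langle u,y-x\rangle\le\varepsilon .$$

On a convex set $U$, the mapping $F$ is called

- (C$_1$) *$L$-Lipschitz* if the Hausdorff distance between $F(x)$ and $F(y)$ is at most $L\|x-y\|$;
- (C$_2$) *pseudomonotone* if $u\in F(x)$ and $\langle u,y-x\rangle\ge0$ imply $\langle v,y-x\rangle\ge0$ for *every* $v\in F(y)$;
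- (C$_3$) *relaxed monotone* if each $u\in F(x)$ satisfies $\langle v-u,y-x\rangle\ge0$ for *some* $v\in F(y)$;
- (C$_4$) *relaxed quasimonotone* if $u\in F(x)$ and $\langle u,y-x\rangle>0$ imply $\langle v,y-x\rangle\ge0$ for *some* $v\in F(y)$.

Each condition is required for all $x,y\in U$. Both (C$_2$) and (C$_3$) imply (C$_4$).

Anh, Thang and Thach [2] and Khoa and Thang [12] developed strongly convergent projection methods for $(MVI)$ under (C$_1$) and (C$_2$). The method of [12] combines Tseng's step [19] with a Halpern anchor, and its analysis also assumes solvability and a weak continuity property of $F$. However, (C$_1$) and (C$_2$) on an open set force each $F(x)$ to lie on a ray. This phenomenon was studied by Aussel, García and Hadjisavvas [3], and we recall a short proof in Proposition 2.1. To treat Lipschitz mappings whose values contain different directions, one must weaken (C$_2$).

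Conditions with the quantifier "some" do allow such values. Relaxed monotonicity is, up to sign, the relaxed one-sided Lipschitz condition from the theory of differential inclusions; see Donchev and Georgiev [7]. The closest algorithmic results are those of Beyn and Rieger [4] and Rieger and Weth [16]. They solve unconstrained inclusions under the strong form of (C$_3$), with modulus $\mu$, when $L<2\mu$. In Hilbert space they use an additional hemicontinuity hypothesis. Pseudomonotonicity with the quantifier "some" occurs in existence theory, for example in Konnov and Yao [13]. The existence proofs known to us for such classes use compact values or weak continuity, and give no complexity bound.

The main obstacle is the loss of a *Minty solution*, that is, a point $p\in C$ with

$$\langle v,y-p\rangle\ge0\qquad\forall y\in C,\ v\in F(y).$$

Such a point underlies the projection methods of [5, 6, 18], the quasimonotone theory of [15], and the ellipsoid methods of [1, 17]. Under (C$_4$) it need not exist (Example 5.3). Lipschitz continuity alone is not enough either. It allows complexity exponential in the dimension [11], and in infinite dimensions even approximate solutions may fail to exist [14].

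We show that (C$_4$) is sufficient. Suppose that $C$ is bounded and that, on a uniform neighborhood of $C$, the mapping $F$ has nonempty bounded closed convex values and satisfies (C$_1$) and (C$_4$). We prove two results.

1. An $\varepsilon$-solution can be computed with $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ projections onto $C$ and onto values of $F$, in every dimension (Theorem 3.4).
2. Problem $(MVI)$ has a solution, and an explicit algorithm converges strongly to one (Theorem 4.4).

To our knowledge, these are the first results of either kind for this class. They include single-valued Lipschitz quasimonotone mappings without the customary assumption that a Minty solution exists. Access to $F$ through projections onto its values is also used in [12, Remark 3.3] and [20].

Unlike [12], we need $C$ and the values of $F$ to be bounded. Proposition 5.4 shows that solvability alone gives no complexity bound on an unbounded set. We do not claim that the exponent $4$ is optimal.

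As in Haugazeau's method [10], we measure progress by the distance from an anchor $c$ to a cut $\{x\in C:\langle u,x-y\rangle\le0\}$. Without a Minty solution, cuts made at different points may have no common point, so they cannot be accumulated. We keep a single cut and carry it along with $y$. Lemma 2.4 shows that this can be done with a loss of only second order in the step length. For strong convergence we also move the anchor, following the idea of Edelstein's construction of farthest points [8].

Section 2 contains the assumptions and basic lemmas. Sections 3 and 4 treat the two algorithms. Section 5 deals with equilibrium problems and examples.

## 2. Preliminaries

Recall that $p=P_A(x)$ if and only if $p\in A$ and $\langle x-p,a-p\rangle\le0$ for all $a\in A$. If $A$ is a cone, this says that $x-p$ is orthogonal to $p$ and has nonpositive inner product with every element of $A$.

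**Proposition 2.1** (compare [3])**.** *Let $F$ have nonempty values and be Lipschitz and pseudomonotone on an open convex set. Then any two elements of a value $F(x)$ are positive multiples of each other.*

*Proof.* Let $u,u'\in F(x)$ and $\langle u,d\rangle\ge0$. For small $t>0$, every $v\in F(x+td)$ satisfies $\langle v,d\rangle\ge0$. Since $\operatorname{dist}(u',F(x+td))\to0$ as $t\to0$, we get $\langle u',d\rangle\ge0$. By symmetry, $\{d:\langle u,d\rangle\ge0\}=\{d:\langle u',d\rangle\ge0\}$, which proves the claim. □

We work under the following assumptions.

$\mathcal A_1$. The diameter of $C$ is at most $D$, where $0<D<\infty$.

$\mathcal A_2$. For some $r\in(0,\infty]$, the mapping $F$ is $L$-Lipschitz on $U=\{x:\operatorname{dist}(x,C)\le r\}$ and has nonempty bounded closed convex values there.

$\mathcal A_3$. $F$ is relaxed quasimonotone on $U$.

By $\mathcal A_1$ and $\mathcal A_2$, there is $M>0$ such that $M\ge LD$ and $\|u\|\le M$ for all $u\in F(C)$. Replace $C$ by $C/D$ and $F$ by $x\mapsto F(Dx)/M$. This divides $r$ by $D$ and $g$ by $MD$. In all lemmas and algorithms we may therefore assume that

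$$\operatorname{diam}C\le1,\qquad F\text{ is }1\text{-Lipschitz on }U,\qquad \|u\|\le1\quad\forall u\in F(C). \tag{1}$$

Put $g(y)=\inf_{u\in F(y)}g(y,u)$.

**Lemma 2.2.** *The function $g$ is $2$-Lipschitz on $C$, and $g(y)=0$ if and only if $y$ solves $(MVI)$.*

*Proof.* Let $y,y',x\in C$, $u\in F(y)$ and $u'=P_{F(y')}(u)$. Then

$$\langle u',y'-x\rangle-\langle u,y-x\rangle=\langle u'-u,y'-x\rangle+\langle u,y'-y\rangle\le2\|y-y'\|.$$

The infimum defining $g(y)$ is attained, because $g(y,\cdot)$ is convex and continuous and $F(y)$ is weakly compact. □

For $c,w\in H$ and $y\in C$ define

$$\Psi_c(y,w)=\min_{x\in C}\Big\{\tfrac12\|x-c\|^2+\langle w,x-y\rangle\Big\},\qquad E_c(y,w)=\tfrac12\|y-c\|^2-\Psi_c(y,w).$$

The minimum is attained at $z=P_C(c-w)$. The number $\Psi_c$ is a Lagrangian lower bound for half the squared distance from $c$ to the cut defined by $(y,w)$. The function $E_c$ is a regularized gap function in the sense of Fukushima [9].

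**Lemma 2.3.** *Let $y\in C$, $c,w\in H$ and $z=P_C(c-w)$.*

(i) $E_c(y,w)\ge\frac12\|z-y\|^2$, *and* $\langle w,y-x\rangle\le\frac12\|x-c\|^2-\Psi_c(y,w)$ *for all $x\in C$.*

(ii) *For $y'\in C$ and $w'\in H$,*

$$\Psi_c(y',w')\ge\Psi_c(y,w)+\langle w,y-y'\rangle+\langle w'-w,z-y'\rangle-\tfrac12\|w'-w\|^2 .$$

(iii) $E_{c'}(y,w)\le2E_c(y,w)+\|c'-c\|^2$ *for all $c'\in H$.*

(iv) *Let $\tau>0$, $y^+=(y+\tau z)/(1+\tau)$ and $d=z-y^+$. Then $y^+=y+\tau d$ and*

$$\tfrac12\|y^+-c\|^2-\tfrac12\|y-c\|^2=-\frac{\tau}{1+\tau}E_c(y,w)-\tau\langle w,d\rangle-\frac\tau2\|d\|^2 .$$

*Proof.* Strong convexity gives

$$\tfrac12\|x-c\|^2+\langle w,x-y\rangle\ge\Psi_c(y,w)+\tfrac12\|x-z\|^2\qquad\forall x\in C. \tag{2}$$

Both parts of (i) follow, the first by taking $x=y$.

For (ii), add $\langle w,y-y'\rangle+\langle w'-w,x-y'\rangle$ to both sides of (2), and use
$\frac12\|x-z\|^2+\langle w'-w,x-z\rangle\ge-\frac12\|w'-w\|^2$.

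For (iii), inequality (2) gives

$$E_{c'}(y,w)\le E_c(y,w)+\sup_{x\in C}\Big\{\langle c'-c,x-y\rangle-\tfrac12\|x-z\|^2\Big\}\le E_c(y,w)+\|c'-c\|^2+\tfrac12\|z-y\|^2,$$

and we apply (i).

For (iv), put $t=\tau/(1+\tau)$. Then

$$\|y^+-c\|^2=(1-t)\|y-c\|^2+t\|z-c\|^2-t(1-t)\|z-y\|^2 .$$

Substitute $\frac12\|y-c\|^2-\frac12\|z-c\|^2=E_c(y,w)+\langle w,z-y\rangle$ and $z-y=(1+\tau)d$. □

Let $Q(y)=\{\lambda u:\lambda\ge0,\ u\in F(y)\}$. This is a convex cone. It is closed when $0\notin F(y)$, because $F(y)$ is then closed, bounded and bounded away from $0$.

The next lemma is the only place where $\mathcal A_3$ is used. We apply that assumption along the residual of the projection onto the new cone, rather than along the step itself.

**Lemma 2.4.** *Let $y\in C$ and $w=\lambda u$, where $\lambda\ge0$ and $u\in F(y)$. Let $\|d\|\le1$, $0<\tau\le r/2$ and $\theta:=\lambda\tau\le\frac12$. Suppose that $y^+=y+\tau d\in C$ and $0\notin F(y^+)$. Then $q=w+d-P_{Q(y^+)}(w+d)$ satisfies*

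$$\langle w,q\rangle\le\theta\|q\|\|d-q\|, \tag{3}$$

$$\|q\|^2+\|d-q\|^2\le\|d\|^2+2\theta\|q\|\|d-q\|, \tag{4}$$

$$(1-\theta^2)\|q\|^2\le\|d\|^2. \tag{5}$$

*Proof.* Write $h(x,v)=\max_{u'\in F(x)}\langle u',v\rangle$. The projection onto the cone gives

$$h(y^+,q)\le0,\qquad \|q\|^2=\langle q,w+d\rangle .$$

Comparison with the point $\lambda P_{F(y^+)}(u)\in Q(y^+)$ gives $\|q\|\le(1+\theta)\|d\|\le\frac32$. Hence $\tau\|q\|<r$.

Let $m=P_{F(y^+)}(0)\ne0$. For $s>0$ put $q_s=q-sm$ and $x_s=y^+-\tau q_s$. Then $h(y^+,q_s)\le-s\|m\|^2<0$, and $x_s\in U$ for small $s$. Assumption $\mathcal A_3$, applied to the pair $x_s,y^+$, now forces $h(x_s,q_s)\le0$. By Lipschitz continuity,

$$\langle u,q_s\rangle\le h(x_s,q_s)+\|y-x_s\|\|q_s\|\le\tau\|d-q_s\|\|q_s\| .$$

Multiplying by $\lambda$ and letting $s\to0$ proves (3). Next,

$$\|q\|^2+\|d-q\|^2-\|d\|^2=2\langle q,q-d\rangle=2\langle w,q\rangle,$$

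so (4) follows from (3). Finally, (5) follows from (4) and $2\theta\|q\|\|d-q\|\le\theta^2\|q\|^2+\|d-q\|^2$. □

## 3. Algorithm with polynomial complexity

The algorithm maintains a point $y^k\in C$ and a vector $w^k=\lambda_ku^k$ with $u^k\in F(y^k)$. It moves $y^k$ toward $P_C(c-w^k)$ and slightly inflates $w^k$, until the multiplier $\lambda_k$ is large enough to certify a small gap.

**Algorithm 3.1.** Take $c\in C$ and $\varepsilon\in(0,\frac12]$ with $\varepsilon^2\le r$. Put

$$\gamma=\varepsilon^2/8,\qquad \xi=\gamma^2\varepsilon^2/576 .$$

**Step 1.** Compute $u_c=P_{F(c)}(0)$ and $y^0=P_C(c-\frac12u_c)$. If $\|y^0-c\|\le\varepsilon/3$, return $(c,u_c)$. Otherwise set $u^0=P_{F(y^0)}(u_c)$, $\lambda_0=\frac12$, $w^0=\lambda_0u^0$ and $k=0$.

**Step 2.** Compute

$$z^k=P_C(c-w^k),\qquad y^{k+1}=\frac{y^k+2\gamma z^k}{1+2\gamma},\qquad m=P_{F(y^{k+1})}(0).$$

If $\|m\|\le\varepsilon$, return $(y^{k+1},m)$.

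**Step 3.** Put $a^k=(1+\gamma)w^k+z^k-y^{k+1}$. Find $\lambda_{k+1}\ge0$ and $u^{k+1}\in F(y^{k+1})$ such that $w^{k+1}=\lambda_{k+1}u^{k+1}$ satisfies

$$\|a^k-w^{k+1}\|^2\le\operatorname{dist}\big(a^k,Q(y^{k+1})\big)^2+2\xi. \tag{6}$$

**Step 4.** If $\lambda_{k+1}>1/\varepsilon$, return $(y^{k+1},u^{k+1})$. Otherwise increase $k$ by one and go to Step 2.

The analysis uses the potential

$$\Phi_k=\Psi_c(y^k,w^k)-\tfrac14\|y^k-c\|^2+\tfrac\gamma2\|w^k\|^2 .$$

**Lemma 3.2.** *Whenever Step 3 is executed,*

$$\operatorname{dist}\big(a^k,Q(y^{k+1})\big)^2\le(1+\gamma)\|z^k-y^{k+1}\|^2 \tag{7}$$

*and*

$$\Phi_{k+1}\ge\big(1+\tfrac14\gamma^2\big)\Phi_k-\xi. \tag{8}$$

*Proof.* Write $w=w^k$, $d=z^k-y^{k+1}$, $\Delta=w^{k+1}-w$ and $\tau=2\gamma\le r/2$. We apply Lemma 2.4 to the vector $(1+\gamma)w$, so that $\theta=2\gamma(1+\gamma)\lambda_k$. Since $\lambda_k\le1/\varepsilon$ and $\gamma\le1/32$,

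$$\theta^2\le\tfrac12\gamma(1+\gamma)^2\le\frac{\gamma}{1+\gamma}.$$

In particular $\theta\le\frac12$, and (5) gives (7).

Lemma 2.3(ii), Lemma 2.3(iv) with $E_c\ge0$, and convexity give, respectively,

$$\begin{aligned}
\Psi_c(y^{k+1},w^{k+1})-\Psi_c(y^k,w)&\ge-2\gamma\langle w,d\rangle+\langle d,\Delta\rangle-\tfrac12\|\Delta\|^2,\\
\tfrac14\|y^k-c\|^2-\tfrac14\|y^{k+1}-c\|^2&\ge\gamma\langle w,d\rangle+\tfrac\gamma2\|d\|^2,\\
\tfrac\gamma2\|w^{k+1}\|^2-\tfrac\gamma2\|w\|^2&\ge\gamma\langle w,\Delta\rangle .
\end{aligned}$$

Since $d+\gamma w-\Delta=a^k-w^{k+1}$, we also have

$$\langle d+\gamma w,\Delta\rangle-\tfrac12\|\Delta\|^2=\tfrac12\|d+\gamma w\|^2-\tfrac12\|a^k-w^{k+1}\|^2 .$$

Add the three inequalities and use this identity. The terms containing $\langle w,d\rangle$ cancel, and (6) and (7) yield

$$\Phi_{k+1}-\Phi_k\ge\tfrac12\gamma^2\|w\|^2+\tfrac12\Big((1+\gamma)\|d\|^2-\|a^k-w^{k+1}\|^2\Big)\ge\tfrac12\gamma^2\|w\|^2-\xi .$$

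Taking $x=c$ in the definition of $\Psi_c$ gives

$$\Phi_k\le\langle w,c-y^k\rangle-\tfrac14\|y^k-c\|^2+\tfrac\gamma2\|w\|^2\le2\|w\|^2 .$$

The last two inequalities imply (8). □

**Lemma 3.3.** *Step 3 can be carried out with $O(\log(1/\varepsilon))$ projections onto $F(y^{k+1})$.*

*Proof.* The function $\varphi(\lambda)=\operatorname{dist}(a^k,\lambda F(y^{k+1}))$ is convex on $[0,\infty)$, because the set $\{(\lambda,\lambda u):\lambda\ge0,\ u\in F(y^{k+1})\}$ is convex. It is $1$-Lipschitz by (1). For $\lambda>0$, its value is obtained from the single projection $P_{F(y^{k+1})}(a^k/\lambda)$.

The projection of $a^k$ onto $Q(y^{k+1})$ has norm at most $\|a^k\|\le2/\varepsilon$, and all elements of $F(y^{k+1})$ have norm greater than $\varepsilon$. Hence $\varphi$ has a minimizer in $[0,2/\varepsilon^2]$. Ternary search finds $\lambda>0$ within $\xi/2$ of a minimizer after $O(\log(1/\varepsilon))$ evaluations. By (7), $\min\varphi\le\sqrt{1+\gamma}$. Therefore

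$$\varphi(\lambda)^2\le(\min\varphi+\xi/2)^2\le(\min\varphi)^2+2\xi. \qquad\square$$

We state the complexity theorem in the original scale.

**Theorem 3.4.** *Assume $\mathcal A_1$–$\mathcal A_3$, and let $M\ge LD$ be a positive bound for the norms of the elements of $F(C)$. Given $\varepsilon>0$, put*

$$\kappa=\max\big\{2,\ MD/\varepsilon,\ \sqrt{D/r}\,\big\}.$$

*Apply Algorithm 3.1 to the normalized problem with accuracy $1/\kappa$. It returns an $\varepsilon$-solution of the original problem after at most*

$$1+576\,\kappa^4\ln(72\kappa^2)$$

*iterations. It uses $O(\kappa^4\log\kappa)$ projections onto $C$ and $O(\kappa^4\log^2\kappa)$ projections onto sets $F(y)$ with $y\in C$. The implied constants are absolute.*

*Proof.* We work under (1) and write $\varepsilon$ for $1/\kappa$. The requirements $\varepsilon\le\frac12$ and $\varepsilon^2\le r$ hold by the choice of $\kappa$.

The projection defining $y^0$ gives $\langle u_c,y^0-x\rangle\le2\langle y^0-c,x-y^0\rangle$ for all $x\in C$. Hence $g(c,u_c)\le3\|y^0-c\|$, and a pair returned in Step 1 is an $\varepsilon$-solution. So is a pair returned in Step 2, since $\operatorname{diam}C\le1$.

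Suppose that the algorithm passes Step 1. We have $\Psi_c(y^0,\frac12u_c)=\frac12\|y^0-c\|^2$, with minimizer $y^0$, and $\|w^0-\frac12u_c\|\le\frac12\|y^0-c\|$. By Lemma 2.3(ii),

$$\Phi_0\ge\big(\tfrac12-\tfrac18-\tfrac14\big)\|y^0-c\|^2\ge\varepsilon^2/72 .$$

Since $\xi=\frac18\gamma^2\cdot\varepsilon^2/72$, induction with (8) gives

$$\Phi_k\ge\big(1+\tfrac18\gamma^2\big)^k\,\varepsilon^2/72 \tag{9}$$

for every $k$ for which $w^k$ is computed. On the other hand, if $\lambda_k\le1/\varepsilon$, then $E_c\ge0$ implies

$$\Phi_k\le\tfrac14\|y^k-c\|^2+\frac{\gamma}{2\varepsilon^2}<1 .$$

Thus an iteration can start with index $k$ only if $k<9\gamma^{-2}\ln(72/\varepsilon^2)$. This is the stated iteration bound, and Lemma 3.3 gives the number of projections.

It remains to check a pair returned in Step 4. By (6) and (7),

$$\|w^{k+1}\|\le\frac{1+\gamma}{\varepsilon}+1+\sqrt{1+\gamma+2\xi}\le\frac{5}{2\varepsilon}.$$

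By (9), $\Phi_{k+1}>0$, so $-\Psi_c(y^{k+1},w^{k+1})\le\frac\gamma2\|w^{k+1}\|^2<\frac12$. Lemma 2.3(i) now gives $\lambda_{k+1}\,g(y^{k+1},u^{k+1})\le1$. Since $\lambda_{k+1}>1/\varepsilon$, the pair is an $\varepsilon$-solution. □

## 4. Algorithm with strong convergence

Theorem 3.4 shows that $\inf_C g=0$. This does not yet give a solution, because we have no weak continuity with which to pass to a limit. In this section we construct approximate solutions that form a Cauchy sequence.

A *state* is a triple $S=(y,\lambda,u)$ with $y\in C$, $\lambda\ge0$ and $u\in F(y)$. We write $w=\lambda u$, $\Psi_c(S)=\Psi_c(y,w)$ and $E_c(S)=E_c(y,w)$. Projections onto the cones $Q(y)$ are exact in this section.

**Procedure A.** The input is a state $S$, an anchor $c$ and a tolerance $\eta>0$. While $E:=E_c(S)>\eta^2/2$, repeat the following steps.

**Step a.** Compute

$$\tau=\frac{\eta^2E}{6(1+\lambda)^2},\qquad z=P_C(c-w),\qquad y^+=\frac{y+\tau z}{1+\tau}.$$

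If $0\in F(y^+)$, stop the whole computation, since $y^+$ is a solution.

**Step b.** Write $P_{Q(y^+)}(w+z-y^+)=\lambda^+u^+$ with $\lambda^+\ge0$ and $u^+\in F(y^+)$. Replace $S$ by $(y^+,\lambda^+,u^+)$.

The main algorithm works on levels $j=0,1,\dots$, with parameters

$$\rho_j=2^{-j}\min\{\tfrac1{10},r\},\qquad \alpha_j=\frac{\rho_j^2}{16},\qquad \delta_j=\frac{\rho_j^2}{100},\qquad \eta_j=\frac{\rho_j^3}{128}.$$

At level $j$ it finds an approximate solution $b_j$ and then moves the anchor slightly away from $b_j$. If the next level strays from $b_j$, the algorithm returns to level $j$.

**Algorithm 4.1.** Take $c_0\in C$ and $u\in F(c_0)$. Set $S=(c_0,0,u)$ and $j=0$.

**Step 1.** Update $S=(y,\lambda,u)$ by Procedure A with anchor $c_j$ and tolerance $\eta_j$.

**Step 2.** If $j\ge1$ and $\|y-b_{j-1}\|>\rho_{j-1}$, decrease $j$ by one and go to Step 1.

**Step 3.** Compute $v=P_C(y-u/\rho_j)$. If $\langle u,y-v\rangle\ge\rho_j$, put $y'=y+\alpha_j(v-y)$, replace $S$ by $\big(y',\lambda+\eta_j,P_{F(y')}(u)\big)$, and go to Step 1.

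**Step 4.** Store $b_j=y$ and $c_{j+1}=c_j+\delta_j(c_j-b_j)$. Increase $j$ by one and go to Step 1.

The *sequence generated by the algorithm* lists the current point $y$ after every executed step, including the steps of Procedure A. An execution of Step 1 at level $j$ will be called a *$j$-call*.

Step 4 multiplies $\sup_{x\in C}\|x-c_j\|$ by at most $1+\delta_j$. Hence, at all times,

$$\|x-c_j\|^2\le2\qquad\forall x\in C. \tag{10}$$

**Lemma 4.2.** *Suppose that a $j$-call starts with $E_{c_j}(S)\le\rho_j^2/9$. Then the path of $y$ during the call has length at most $\rho_j$, and $\Psi_{c_j}$ decreases by at most $\eta_j^2$. If the call never ends, its points converge strongly to a solution of $(MVI)$.*

*Proof.* Drop the index $j$ and consider one pass through the loop with $E\le1$. Put $t=\tau/(1+\tau)$, $d=z-y^+$ and $\theta=\lambda\tau$. Then $\tau\le\min\{\frac14,\frac r2\}$ and

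$$\theta^2\le\tfrac16\eta^2E\tau\le\frac{\tau}{1+\tau}. \tag{11}$$

So Lemma 2.4 applies. With $q$ as in that lemma, $\Delta:=w^+-w=d-q$, and (5) gives $\|q\|^2\le(1+\tau)\|d\|^2$. Let a superscript $+$ denote values after the pass. Lemma 2.3(ii) gives

$$\Psi^+-\Psi\ge-\tau\langle w,d\rangle+\tfrac12\big(\|d\|^2-\|q\|^2\big). \tag{12}$$

Subtracting (12) from the identity in Lemma 2.3(iv), we get

$$E^+\le(1-t)E. \tag{13}$$

In particular, $E\le1$ persists. By Lemma 2.3(i) and (13),

$$\|y^+-y\|\le t\sqrt{2E}\le\sqrt2\,\frac{E-E^+}{\sqrt E}\le3\big(\sqrt E-\sqrt{E^+}\big).$$

Summation gives the bound on the length.

By (3), $\langle w,d\rangle=\langle w,\Delta\rangle+\langle w,q\rangle\le(\lambda+\theta\|q\|)\|\Delta\|$. Since $\|d\|\le1/(1+\tau)$, we also have $(1+\tau)\|q\|\le2$. Inserting these bounds and (4) in (12), we obtain

$$\Psi^+-\Psi\ge\tfrac12\|\Delta\|^2-\theta\big(1+(1+\tau)\|q\|\big)\|\Delta\|\ge-\tfrac92\theta^2 .$$

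By (11) and (13), $\frac92\theta^2\le\frac34\eta^2\tau E\le\eta^2tE\le\eta^2(E-E^+)$. Summation shows that the total loss is at most $\eta^2$.

Finally, suppose that the call never ends. Its points converge, since their path has finite length. We have $E>\eta^2/2$ throughout, so (13) forces $\tau\to0$, and therefore $\lambda\to\infty$. Lemma 2.3(i) and (10) give $\lambda g(y,u)\le1-\Psi\le1+E\le2$. By Lemma 2.2, the limit is a solution. □

A *stay at level $j$* begins when Step 4 raises the level to $j$, or at the start if $j=0$. It ends when Step 2 lowers the level to $j-1$, if that ever happens. It may contain stays at higher levels. The anchor $c_j$ is fixed throughout the stay.

**Lemma 4.3.** (i) *Every $j$-call starts with $E_{c_j}(S)\le\rho_j^2/9$.*

(ii) *Within one stay at level $j$, the value of $\Psi_{c_j}$ increases by at least $\eta_j^2$ from the output of each $j$-call to the output of the next.*

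*Proof.* Write $c,\rho,\alpha,\delta,\eta$ for the quantities of level $j$, and note that $\eta\le\delta$.

We first examine a replacement in Step 3. It starts from the output $S$ of a $j$-call. Thus $z=P_C(c-w)$ satisfies $\|z-y\|\le\eta$, and $\Psi_c(S)\ge-\eta^2/2$. Lemma 2.3(i) with $x=v$, together with (10), gives $\lambda\rho\le2$. Denote the new state by $S'=(y',\lambda',u')$. Then

$$\eta\le\lambda'\le3/\rho,\qquad\|u'-u\|\le\alpha,\qquad w'-w=\eta u+\lambda'(u'-u).$$

By Lemma 2.3(ii),

$$\begin{aligned}
\Psi_c(S')-\Psi_c(S)&\ge\lambda'\langle u,y-y'\rangle+\eta\langle u,z-y\rangle+\lambda'\langle u'-u,z-y'\rangle-\tfrac12\|w'-w\|^2\\
&\ge\lambda'\alpha\,(\rho-\eta-\alpha-\lambda'\alpha)-2\eta^2 .
\end{aligned}$$

The bracket is at least $\rho/2$, and $\alpha\rho/2=4\eta$. Therefore

$$\Psi_c(S')\ge\Psi_c(S)+2\eta^2. \tag{14}$$

(i) The first call starts with $E=0$. After a replacement in Step 3, convexity and (10) give $\|y'-c\|^2\le\|y-c\|^2+2\alpha$. With (14), this yields $E_c(S')\le\eta^2/2+\alpha\le\rho^2/9$.

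When the level changes between $j$ and $j+1$, in either direction, the current state has $E\le\eta^2/2$ for the old anchor. Also $\|c_{j+1}-c_j\|^2\le2\delta^2$. By Lemma 2.3(iii), for the new anchor

$$E\le3\delta^2\le\rho_{j+1}^2/9. \tag{15}$$

This proves (i), so Lemma 4.2 applies to every call.

(ii) We use induction on the number of completed calls, at all levels together. If the two $j$-calls are separated by a replacement in Step 3, the claim follows from (14) and Lemma 4.2.

Otherwise they are separated by a stay at level $j+1$. Let $\bar S$ be the output of the first $j$-call. Its point is $b=b_j$. Put $c'=c_{j+1}$, and let $S=(y,\lambda,u)$ be the state at the end of the stay, so that $\|y-b\|>\rho$.

The first call of that stay lowers $\Psi_{c'}$ by at most $\eta_{j+1}^2\le\delta^2$. By the induction hypothesis, the outputs of its later $(j+1)$-calls have increasing values of $\Psi_{c'}$. Using (15), we get

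$$\tfrac12\|y-c'\|^2\ge\Psi_{c'}(S)\ge\Psi_{c'}(\bar S)-\delta^2\ge\tfrac12\|b-c'\|^2-4\delta^2 .$$

Since $(1+\delta)c=c'+\delta b$, it follows that

$$(1+\delta)\big(\|y-c\|^2-\|b-c\|^2\big)=\|y-c'\|^2-\|b-c'\|^2+\delta\|y-b\|^2\ge\delta\rho^2-8\delta^2=92\delta^2 .$$

Using (15) again, we obtain

$$\Psi_c(S)\ge\tfrac12\|y-c\|^2-3\delta^2\ge\tfrac12\|b-c\|^2+20\delta^2\ge\Psi_c(\bar S)+20\delta^2 .$$

The next $j$-call loses at most $\eta^2\le\delta^2$, which proves (ii). □

**Theorem 4.4.** *Assume $\mathcal A_1$–$\mathcal A_3$. Then $(MVI)$ has a solution. Algorithm 4.1, applied to the normalized problem, either stops at a solution or generates a sequence that converges strongly to a solution.*

*Proof.* By Lemmas 4.2 and 4.3(i), we may suppose that the algorithm does not stop and that every call ends. There are then infinitely many calls.

By (10), the output of a $j$-call satisfies $|\Psi_{c_j}|\le1$. Lemma 4.3(ii) shows that each stay at level $j$ contains finitely many $j$-calls. There is one stay at level $0$, and each $j$-call starts at most one stay at level $j+1$. By induction, there are finitely many $j$-calls for every $j$. Hence the level tends to infinity.

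Fix $J$. The last $J$-call is followed by Step 4, which stores the final value $\bar b_J$ of $b_J$. At that moment $\langle u,y-v\rangle<\rho_J$. The projection defining $v$ gives

$$\langle u,v-x\rangle\le\rho_J\langle v-y,x-v\rangle\le\rho_J\qquad\forall x\in C.$$

Therefore $g(\bar b_J)\le2\rho_J$.

From then on the level exceeds $J$. Whenever Step 3 is entered at a level $j>J$, the current point and the stored points $b_{J+1},\dots,b_{j-1}$ have all passed the test of Step 2. Thus

$$\|y-\bar b_J\|\le\sum_{i=J}^{j-1}\rho_i\le2\rho_J .$$

Between two consecutive entries into Step 3 there is at most one replacement, which moves $y$ by at most $\rho_J$. It is followed by calls at strictly decreasing levels greater than $J$. By Lemma 4.2, these calls move $y$ by at most $\sum_{i>J}\rho_i=\rho_J$ in total. So all later points of the sequence lie within $4\rho_J$ of $\bar b_J$.

Since $J$ is arbitrary, the sequence is Cauchy. By Lemma 2.2, its limit $p\in C$ satisfies $g(p)\le2\rho_J+8\rho_J$ for every $J$. Hence $g(p)=0$, and $p$ is a solution. □

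*Remark 4.5.* Theorem 4.4 gives no rate of convergence in norm, and we do not assert that the limit is the solution nearest to $c_0$. Both algorithms evaluate $F$ only on $C$. The neighborhood $U$ is needed for the auxiliary points $x_s$ in the proof of Lemma 2.4.

## 5. Equilibrium problems and examples

Let $f:U\times H\to\mathbb R$ satisfy $f(x,x)=0$, with $f(x,\cdot)$ convex and continuous. The associated equilibrium problem is

$$(EP)\qquad\text{Find }p\in C\text{ such that }f(p,x)\ge0\quad\forall x\in C.$$

Write $\partial_2f(x,x)$ for the subdifferential of $f(x,\cdot)$ at $x$. In place of pseudomonotonicity we use the following condition, for $x,y\in U$:

$$f(x,y)>0\ \Longrightarrow\ f\big(y,y+s(y-x)\big)\ge0\quad\forall s>0. \tag{16}$$

Convexity gives $f(y,y+s(y-x))\ge-sf(y,x)$. Hence (16) holds for every bifunction that is pseudomonotone or quasimonotone on $U$. Unlike those properties, (16) is preserved by pointwise suprema.

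**Corollary 5.1.** *Assume $\mathcal A_1$. Let $f$ be as above and satisfy (16), and let $F(x)=\partial_2f(x,x)$ be Lipschitz on $U$. Then $(EP)$ has a solution, and Algorithm 4.1 stops at or converges strongly to one. Within the bounds of Theorem 3.4, Algorithm 3.1 finds $y\in C$ with $f(y,x)\ge-\varepsilon$ for all $x\in C$.*

*Proof.* The values of $F$ are nonempty, bounded, closed and convex. If $u\in F(x)$ and $\langle u,y-x\rangle>0$, then $f(x,y)>0$. By (16), the derivative of $f(y,\cdot)$ at $y$ in the direction $y-x$ is nonnegative. This derivative equals $\max_{v\in F(y)}\langle v,y-x\rangle$, so $\mathcal A_3$ holds. Finally, $f(y,x)\ge\langle u,x-y\rangle\ge-g(y,u)$ for $x,y\in C$ and $u\in F(y)$. Theorems 3.4 and 4.4 now apply. □

**Example 5.2.** Let $(A_i)_{i\in I}$ be a nonempty, pointwise bounded family of single-valued mappings that are $L$-Lipschitz and quasimonotone on $U$. Put

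$$F(x)=\overline{\operatorname{conv}}\{A_i(x):i\in I\}.$$

Then $F$ is $L$-Lipschitz. If some $u\in F(x)$ has $\langle u,y-x\rangle>0$, then so does some $A_i(x)$, and hence $\langle A_i(y),y-x\rangle\ge0$. Thus $\mathcal A_2$ and $\mathcal A_3$ hold. The algorithms need no access to the individual mappings $A_i$, and the theorems do not require a representation of this kind.

**Example 5.3.** Let $e_1\ne e_2$ be interior points of $C$. Apply Example 5.2 to

$$A_i(x)=\frac{x-e_i}{1+\|x\|^2},\qquad i=1,2.$$

Suppose that $p$ is a Minty solution. Testing at $y=e_i+sd$ with $v=A_i(y)$ and letting $s\downarrow0$ gives $\langle d,e_i-p\rangle\ge0$ for all $d$. So $p=e_1$ and $p=e_2$, which is impossible. Moreover, $F$ is not relaxed monotone on $H$. Indeed, for a unit vector $e$, the function $s\mapsto\max_{u\in F(se)}\langle u,e\rangle$ is positive for large $s$ and tends to $0$, so it is not nondecreasing.

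Our last result shows that, on an unbounded set, even a nearby solution does not guarantee a complexity bound.

**Proposition 5.4.** *Let $C=H$ be infinite-dimensional. Consider a deterministic algorithm that makes at most $n$ queries $(x,a)\mapsto P_{F(x)}(a)$ and then outputs a point $\hat x$. There is a $1$-Lipschitz relaxed monotone mapping $F$, with compact convex values and with a zero of norm $1$, for which $\operatorname{dist}(0,F(\hat x))\ge1$.*

*Proof.* Fix a unit vector $e$ and run the algorithm, answering $-e$ to every query. Choose a unit vector $e'$ orthogonal to $e$, to all vectors $x,a$ in the queries, and to $\hat x$. Put

$$A(x)=\big(\langle e',x\rangle-1\big)e-\langle e,x\rangle e',\qquad F(x)=\operatorname{conv}\{-e,A(x)\}.$$

The linear part of $A$ is skew and has norm $1$. So $F$ is $1$-Lipschitz and relaxed monotone, and $0=A(e')\in F(e')$. For $x\perp e'$,

$$F(x)=\{-e-s\langle e,x\rangle e':0\le s\le1\}.$$

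The point of this set nearest to any $a\perp e'$ is $-e$. Hence the run above is the run of the algorithm on $F$, and every element of $F(\hat x)$ has norm at least $1$. □

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, preprint, 2025.

[2] P. N. Anh, T. V. Thang, and H. T. C. Thach, *Halpern projection methods for solving pseudomonotone multivalued variational inequalities in Hilbert spaces*, Numer. Algorithms **87** (2021), 335–363.

[3] D. Aussel, Y. García, and N. Hadjisavvas, *Single-directional property of multivalued maps and variational systems*, SIAM J. Optim. **20** (2009), 1274–1285.

[4] W.-J. Beyn and J. Rieger, *A numerical method for the solution of relaxed one-sided Lipschitz algebraic inclusions*, arXiv:1308.3639.

[5] R. S. Burachik and R. Díaz Millán, *A projection algorithm for non-monotone variational inequalities*, Set-Valued Var. Anal. **28** (2020), 149–166.

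[6] C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), 277–310.

[7] T. Donchev and P. Georgiev, *Relaxed submonotone mappings*, Abstr. Appl. Anal. **2003** (2003), no. 1.

[8] M. Edelstein, *Farthest points of sets in uniformly convex Banach spaces*, Israel J. Math. **4** (1966), 171–176.

[9] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Program. **53** (1992), 99–110.

[10] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

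[12] N. M. Khoa and T. V. Thang, *Approximate projection algorithms for solving equilibrium and multivalued variational inequality problems in Hilbert space*, Bull. Korean Math. Soc. **59** (2022), 1019–1044.

[13] I. V. Konnov and J. C. Yao, *On the generalized vector variational inequality problem*, J. Math. Anal. Appl. **206** (1997), 42–58.

[14] P. K. Lin and Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc. **93** (1985), 633–639.

[15] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[16] J. Rieger and T. Weth, *On the solvability of relaxed one-sided Lipschitz inclusions in Hilbert spaces*, arXiv:1501.00380.

[17] A. Soleymani, G. Farina, and P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691.

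[18] M. V. Solodov and B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim. **37** (1999), 765–776.

[19] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[20] E.-V. Vlatakis-Gkaragkounis and P. Xiong, *On the complexity of finding fixed points for set-valued contractions*, arXiv:2609.14101.
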